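# Sharp mesh conditions for the solvability of a nodal finite element method for mixed control-state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive method of Hoppe and Kieweg for mixed control-state constraints rests on a P1 discretization of the optimality system which combines consistent mass matrices with nodal complementarity conditions. We ask whether this discrete system is well posed. We consider convex polygons, Dirichlet or Neumann boundary conditions, shape regular meshes of size $h$, and small Lavrentiev parameters $\varepsilon$. There is exactly one solution if $h^3/\varepsilon^2$ is small. The exponent is sharp: on a family of Delaunay meshes, a problem with fixed analytic data has at least three discrete solutions when $h$ and $\varepsilon^2/h^3$ are small. Existence has a different threshold. It always holds on Delaunay meshes. On general meshes it holds for small $h$ in the Neumann case and for small $h^2/\varepsilon$ in the Dirichlet case. The last condition is sharp as well, as shown by an example without any discrete solution.

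## 1 Introduction

Lavrentiev regularization replaces a pointwise state constraint $y\le\psi$ by the mixed constraint $\varepsilon u+y\le\psi$, whose multiplier is a function rather than a measure [11]. If the minimization problem itself is discretized, one obtains a strictly convex program, and unique solvability is immediate. Error estimates for such methods can be found in [3, 8] (for pure state constraints, cf. [1, 12] and the references therein). Nodal quadrature in the multiplier terms is another way to retain a Kuhn–Tucker structure (cf., e.g., [7] in the context of cavitation). Hoppe and Kieweg [9], following Meyer, Prüfert and Tröltzsch [10], proceed differently. They discretize the optimality system, represent the multiplier by a P1 function, integrate exactly, and impose complementarity at the nodes. This does not give the Kuhn–Tucker system of the discretized minimization problem. The a posteriori analysis in [9] presupposes a discrete solution, and we are not aware of any earlier result on its existence or uniqueness for small $\varepsilon$.

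In this paper, we determine the relations between $h$ and $\varepsilon$ that guarantee these two properties on all shape regular meshes. We work on convex polygons with pure Dirichlet or pure Neumann conditions. Section 2 states the control problem, and Sect. 3 reduces the discrete system to a linear complementarity problem. In Sect. 4, we prove existence on all Delaunay meshes, and on general meshes if $h$ (Neumann case) or $h^2/\varepsilon$ (Dirichlet case) is small. In Sect. 5, we prove uniqueness and stability if $h^3/\varepsilon^2$ is small. Neither result requires quasi-uniformity. Section 6 shows, for both boundary conditions, that the exponent in the uniqueness condition cannot be improved. Finally, Sect. 7 does the same for the existence condition in the Dirichlet case. Sharpness refers to the worst case over meshes. We make no claim about the particular meshes used for the computations in [9].

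## 2 The mixed control-state constrained control problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon. We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$ and $\|\cdot\|_{j,\Omega}$ for the norm of $H^j(\Omega)$. We set $a(y,v):=(\nabla y,\nabla v)+c(y,v)$ with a constant $c$, and distinguish the *Dirichlet case* $V=H^1_0(\Omega)$, $c\ge0$, from the *Neumann case* $V=H^1(\Omega)$, $c>0$. The control-to-state map $G:L^2(\Omega)\to V$ is defined by $a(Gz,v)=(z,v)$, $v\in V$. It satisfies (cf. [6])

$$\|Gz\|_{2,\Omega}\le C\|z\|_{0,\Omega}.\tag{2.1}$$

Given $y^d,u^d\in L^2(\Omega)$, $\psi\in L^\infty(\Omega)$ and $\alpha>0$, the problem reads

$$\min\ \tfrac12\|y-y^d\|_{0,\Omega}^2+\tfrac\alpha2\|u-u^d\|_{0,\Omega}^2\quad\text{subject to}\quad y=Gu,\quad \varepsilon u+y\le\psi .\tag{2.2}$$

Since $\varepsilon+G$ is invertible on $L^2(\Omega)$, it has a unique solution for every $\varepsilon>0$. Throughout the paper we assume

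$$0<\varepsilon\le\sqrt\alpha\qquad\text{and set}\qquad\beta:=\varepsilon^2/\alpha\in(0,1].$$

## 3 Finite element approximation

Let $\mathcal T_\ell$ be a shape regular triangulation of $\Omega$ with maximal element diameter $h$, nodes $n_i$, and nodal basis functions $\varphi_i$. We denote by $S_\ell$ the space of continuous P1 functions and by $I_\ell$ the nodal interpolation, and we set $V_\ell:=S_\ell\cap V$ and $v_i:=v(n_i)$. The constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$, $c$, $\alpha$ and the shape regularity.

Given $u^d_\ell,\psi_\ell\in S_\ell$, the method of [9, (3.2), (3.3)] seeks $y_\ell,p_\ell\in V_\ell$ and $u_\ell,\sigma_\ell\in S_\ell$ such that

$$a(y_\ell,v)=(u_\ell,v),\qquad a(p_\ell,v)=(y_\ell-y^d+\sigma_\ell,v),\qquad v\in V_\ell,\tag{3.1a}$$

$$p_\ell+\alpha(u_\ell-u_\ell^d)+\varepsilon\sigma_\ell=0,\tag{3.1b}$$

$$\min\big(\sigma_\ell(n_i),g_\ell(n_i)\big)=0\ \text{ for all } i,\qquad g_\ell:=\psi_\ell-\varepsilon u_\ell-y_\ell .\tag{3.1c}$$

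In [9], condition (3.1c) is stated in the equivalent form that $g_\ell(n_i)=0$ if $\sigma_\ell(n_i)>g_\ell(n_i)$, and $\sigma_\ell(n_i)=0$ otherwise. The *discrete free boundary* consists of the triangles on which $g_\ell$ vanishes at some, but not all, vertices. On every other triangle, $\sigma_\ell g_\ell\equiv0$.

Let $G_\ell:L^2(\Omega)\to V_\ell$ be the Galerkin approximation of $G$. It is self-adjoint, nonnegative and uniformly bounded, and (cf. [2])

$$\|Gz-G_\ell z\|_{0,\Omega}+h\|Gz-G_\ell z\|_{1,\Omega}\lesssim h^2\|z\|_{0,\Omega}.\tag{3.2}$$

On $S_\ell$ we introduce the commuting operators

$$C_\ell:=(\varepsilon+G_\ell)(\alpha+G_\ell^2)^{-1},\qquad Z_\ell:=\big(2\varepsilon+(1-\beta)G_\ell\big)(\alpha+G_\ell^2)^{-1},$$

$$B_\ell:=(\varepsilon+G_\ell)C_\ell=\beta+G_\ell Z_\ell .\tag{3.3}$$

Eliminating $y_\ell$ and $p_\ell$ from (3.1a), (3.1b) gives

$$u_\ell=\hat u_\ell-C_\ell\sigma_\ell,\qquad \hat u_\ell:=(\alpha+G_\ell^2)^{-1}(\alpha u^d_\ell+G_\ell y^d).\tag{3.4}$$

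Hence, with $q_\ell:=\psi_\ell-(\varepsilon+G_\ell)\hat u_\ell$, we have $g_\ell=q_\ell+B_\ell\sigma_\ell$, and (3.1) is equivalent to

$$\min(\sigma_\ell,\ q_\ell+B_\ell\sigma_\ell)=0\quad\text{at all nodes}.\tag{3.5}$$

By the spectral theorem, the norm $\|v\|_B:=(v,B_\ell v)^{1/2}$ on $S_\ell$ satisfies

$$\|Z_\ell v\|^2_{0,\Omega}\lesssim\|C_\ell v\|^2_{0,\Omega}\simeq\|v\|_B^2\simeq\varepsilon^2\|v\|_{0,\Omega}^2+\varepsilon\|G_\ell v\|_{1,\Omega}^2+\|G_\ell v\|_{0,\Omega}^2 .\tag{3.6}$$

Thus $B_\ell$ is positive definite in $L^2(\Omega)$. This does not settle (3.5), because nodally complementary functions are in general not orthogonal in $L^2(\Omega)$.

## 4 Existence of discrete solutions

We call $\mathcal T_\ell$ a *Delaunay mesh* if $(\nabla\varphi_i,\nabla\varphi_j)\le0$ for all $\varphi_i\ne\varphi_j$ in $V_\ell$. Every nonobtuse mesh has this property.

**Theorem 4.1** *There are $h_0,\kappa_0>0$, depending only on $\Omega,c,\alpha$ and the shape regularity, such that (3.1) has a solution for all data in each of the following situations:*

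(i) *$\mathcal T_\ell$ is a Delaunay mesh;*

(ii) *in the Neumann case, if $h\le h_0$;*

(iii) *in the Dirichlet case, if $h^2\le\kappa_0\varepsilon$.*

The proof uses two lemmas. The first is a standard degree argument from complementarity theory (cf. [4]).

**Lemma 4.2** *Suppose that for every $s\ge0$, the only $\sigma\in S_\ell$ with $\min(\sigma,(B_\ell+s)\sigma)=0$ at all nodes is $\sigma=0$. Then (3.5) is solvable for every $q_\ell$.*

*Proof* Consider the nodewise defined maps $\sigma\mapsto\min(\sigma,t(q_\ell+B_\ell\sigma)+(1-t)\sigma)$, $0\le t\le1$. If their zeros were unbounded, normalization and compactness would give $t\in[0,1]$ and $\sigma\neq0$ with $\min(\sigma,tB_\ell\sigma+(1-t)\sigma)=0$. This is impossible for $t=0$, and it contradicts the assumption for $t>0$. The map for $t=0$ is the identity. Hence the map for $t=1$ has Brouwer degree one on a large ball. □

Let $d_\nu$ be the affine function with $|\nabla d_\nu|=1$ that vanishes on the side $\Gamma_\nu$ of $\Omega$ and is positive in $\Omega$. We set $d:=\prod_\nu d_\nu$. The second lemma is an inequality of Hardy type.

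**Lemma 4.3** *For $W\in H^2(\Omega)\cap H_0^1(\Omega)$, the function $F:=d\,|\nabla(W/d)|$ belongs to $H^1_0(\Omega)$, and $\|F\|_{1,\Omega}\lesssim\|W\|_{2,\Omega}$.*

*Proof* Fix $\nu$ and choose coordinates with $d_\nu=x_2$. Odd reflection across $\Gamma_\nu$ gives an $H^2$ function on a Lipschitz polygon. We extend it to $H^2(\mathbb R^2)$ and take the odd part in $x_2$. Then

$$W(x)/x_2=\int_0^1(\partial_2W)(x_1,sx_2)\,ds .$$

Minkowski's inequality and $\int_0^1s^{-1/2}ds<\infty$ yield $\|W/d_\nu\|_{1,\Omega}\lesssim\|W\|_{2,\Omega}$. The trace of $W/d_\nu$ is $\nabla W\cdot\nabla d_\nu$ on $\Gamma_\nu$ and zero on the other sides. Since the tangential derivative of $W$ vanishes on the boundary,

$$d\,\nabla(W/d)=\nabla W-\sum_\nu(W/d_\nu)\nabla d_\nu\in H^1_0(\Omega)^2 .$$

Taking the modulus proves the assertion. □

*Proof of Theorem 4.1* Let $s\ge0$, and let $\sigma$ and $g:=(B_\ell+s)\sigma$ satisfy $\min(\sigma_i,g_i)=0$ for all $i$. By Lemma 4.2, it suffices to show $\sigma=0$. We set

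$$z:=Z_\ell\sigma,\qquad w:=G_\ell z=g-(\beta+s)\sigma,\qquad W:=Gz.$$

Then $g_i=\max(w_i,0)$ and $(\beta+s)\sigma_i=\max(-w_i,0)$. In particular, $\sigma,g\in V_\ell$, and

$$\|\sigma\|_B^2\le(\sigma,g)=\sum_{w_i<0<w_j}(\varphi_i,\varphi_j)\,\sigma_i\,w_j .\tag{4.1}$$

Only pairs of nodes joined by an edge $E=[n_i,n_j]$ contribute to this sum.

(i) Complementarity and the Delaunay property give $(\nabla\sigma,\nabla g)\le0$. An orthonormal eigenbasis of $G_\ell|_{V_\ell}$ is also orthogonal with respect to $(\nabla\cdot,\nabla\cdot)$, and the eigenvalues of $B_\ell+s$ are at least $\beta$. Hence $(\nabla\sigma,\nabla g)\ge\beta\|\nabla\sigma\|^2_{0,\Omega}$, so that $\sigma$ is constant. In the Dirichlet case this means $\sigma=0$. In the Neumann case $g$ is a positive multiple of $\sigma$, and complementarity gives $\sigma=0$.

(ii) Let $T$ be a triangle containing $E$. By (2.1), (3.2) and the embedding $H^1\subset L^4$,

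$$w_j\le w_j-w_i\lesssim\|\nabla w\|_{0,T}\le|T|^{1/4}\|\nabla W\|_{L^4(\Omega)}+\|W-w\|_{1,\Omega}\lesssim h^{1/2}\|z\|_{0,\Omega}.$$

Moreover, $(\sigma,1)=c\,(G_\ell\sigma,1)\lesssim\|\sigma\|_B$. Thus (4.1) and (3.6) imply $\|\sigma\|_B^2\lesssim h^{1/2}\|\sigma\|_B^2$, and $\sigma=0$ for small $h$.

(iii) Both endpoints of $E$ are interior nodes. By shape regularity, their distance to the boundary is $\gtrsim|E|$. Therefore each $d_\nu$, and hence $d$, varies by a bounded factor on $E$. With $F$ from Lemma 4.3 and $e:=I_\ell W-w$, the inequality $w_i<0$ gives

$$w_j\le d(n_j)\Big(\frac{w_j}{d(n_j)}-\frac{w_i}{d(n_i)}\Big)\lesssim\int_EF\,ds+|e_i|+|e_j| .$$

Let $\omega_i:=\operatorname{supp}\varphi_i$ and $h_i:=\operatorname{diam}\omega_i$. The trace and Poincaré inequalities yield

$$\int_EF\,ds\lesssim h_i\frac{(F,\varphi_i)}{(1,\varphi_i)}+h_i\|\nabla F\|_{0,\omega_i}.$$

We insert these bounds into (4.1) and use $\|v\|_{0,\Omega}^2\simeq\sum_ih_i^2v_i^2$ for $v\in S_\ell$. This results in

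$$\|\sigma\|_B^2\lesssim h\,(\sigma,F)+\|\sigma\|_{0,\Omega}\big(h^2\|F\|_{1,\Omega}+\|e\|_{0,\Omega}\big).$$

Since $F\in H_0^1(\Omega)$, its Scott–Zhang interpolant $F_\ell$ [13] belongs to $V_\ell$. Consequently,

$$(\sigma,F)=a(G_\ell\sigma,F_\ell)+(\sigma,F-F_\ell)\lesssim\big(\|G_\ell\sigma\|_{1,\Omega}+h\|\sigma\|_{0,\Omega}\big)\|F\|_{1,\Omega}.$$

Finally, $\|F\|_{1,\Omega}+h^{-2}\|e\|_{0,\Omega}\lesssim\|z\|_{0,\Omega}\lesssim\|\sigma\|_B$. In view of (3.6), we arrive at

$$\|\sigma\|_B^2\lesssim\big(h\varepsilon^{-1/2}+h^2\varepsilon^{-1}\big)\|\sigma\|_B^2 .$$

Hence $\sigma=0$ if $\kappa_0$ is small. □

## 5 Uniqueness and stability of discrete solutions

**Theorem 5.1** *There are $\kappa_1,\kappa_2>0$, depending only on $\Omega,c,\alpha$ and the shape regularity, with the following properties.*

(i) *Consider two solutions of (3.1) with the same $u^d_\ell,\psi_\ell$ and with desired states $y^{d,1},y^{d,2}$. Suppose that all triangles in their discrete free boundaries have diameter at most $r>0$, where*

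$$r^2(r+h^2)\le\kappa_1\varepsilon^2 .\tag{5.1}$$

*Then there holds*

$$\|u^1_\ell-u^2_\ell\|_{0,\Omega}+\|y_\ell^1-y_\ell^2\|_{1,\Omega}\lesssim\|y^{d,1}-y^{d,2}\|_{0,\Omega}.\tag{5.2}$$

(ii) *If $h^3\le\kappa_2\varepsilon^2$, then (3.1) has exactly one solution for all data, and (5.2) holds.*

The proof relies on the fact that a discrete state has little energy near its zero set. We show this by truncation, with a truncation level that varies in space.

**Lemma 5.2** *Let $z\in L^2(\Omega)$, $w=G_\ell z$, $r>0$, and $\Omega_r:=\{x\in\Omega:|w|\le r|\nabla w|\}$. Then*

$$\|\nabla w\|_{0,\Omega_r}^2\lesssim(r+h^2)\|z\|_{0,\Omega}^2 .$$

*Proof* Set $W:=Gz$, $\rho:=2r|\nabla W|\in H^1(\Omega)$, and $D:=\{|w|<\rho\}$. The function $v:=\max(-\rho,\min(w,\rho))$ belongs to $V$, since $|v|\le|w|$. Almost everywhere, $\nabla v=\nabla w$ on $D$ and $|\nabla v|\le|\nabla\rho|$ outside $D$. Testing the equation for $W$ with $v$ and using (2.1), we find

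$$\int_D\nabla W\cdot\nabla w\,dx\le\|z-cW\|_{0,\Omega}\|\rho\|_{0,\Omega}+\|\nabla W\|_{0,\Omega}\|\nabla\rho\|_{0,\Omega}\lesssim r\|z\|_{0,\Omega}^2 .$$

Since $|\nabla w|^2\le2\nabla W\cdot\nabla w+|\nabla(W-w)|^2$, estimate (3.2) gives the asserted bound on $D$. On $\Omega_r\setminus D$ we have $2r|\nabla W|\le|w|\le r|\nabla w|$, whence $|\nabla w|\le2|\nabla(W-w)|$. Another application of (3.2) completes the proof. □

*Proof of Theorem 5.1* (i) Let $\mu:=\sigma^1_\ell-\sigma_\ell^2$ and $v:=g^1_\ell-g_\ell^2$. With the $L^2$-projection $\Pi_\ell$ onto $S_\ell$ and $\zeta:=C_\ell\Pi_\ell(y^{d,2}-y^{d,1})$, we have $v=G_\ell\zeta+B_\ell\mu$. Hence

$$w:=v-\beta\mu=G_\ell(\zeta+Z_\ell\mu).$$

By (3.1c), $\mu_iv_i\le0$ at all nodes. Therefore both $v_i$ and $-\beta\mu_i$ lie between $0$ and $w_i$.

If $w$ does not change sign on a triangle $T$, it follows that $\mu v\le0$ on $T$. If $T$ belongs to neither free boundary, then $\mu v=-\sigma^1_\ell g^2_\ell-\sigma_\ell^2g_\ell^1\le0$ on $T$ as well. On each remaining triangle we have $\max_T|w|\le r|\nabla w|$, so that $T\subset\Omega_r$ up to a null set and $|\mu v|\le\beta^{-1}r^2|\nabla w|^2$ on $T$. Lemma 5.2 and (3.6) now give

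$$\|\mu\|_B^2=(\mu,v)-(G_\ell\mu,\zeta)\lesssim\frac{r^2(r+h^2)}{\varepsilon^2}\big(\|\mu\|_B+\|\zeta\|_{0,\Omega}\big)^2+\|\mu\|_B\|\zeta\|_{0,\Omega}.$$

For small $\kappa_1$ we obtain $\|\mu\|_B\lesssim\|\zeta\|_{0,\Omega}$, and (5.2) follows from (3.4) and (3.6). For equal data we get $\mu=0$, so that the two solutions coincide.

(ii) For small $\kappa_2$, condition (5.1) holds with $r=h$. Moreover, $h^3\le\kappa_2\alpha$ and $h^2\le\kappa_2^{2/3}\alpha^{1/6}\varepsilon$, so that Theorem 4.1 provides a solution. □

*Remark 5.3* Without Lemma 5.2, the same argument requires $h/\varepsilon$ to be small. Condition (5.1) also shows that the mesh size matters mainly at the discrete free boundary, which the algorithm of [9] refines in every step.

*Remark 5.4* A linear complementarity problem is uniquely solvable for all right-hand sides if and only if all principal minors of its matrix are positive [4]. Since $\psi_\ell$ is arbitrary, the nodal matrix of $B_\ell$ has this property for $h^3\le\kappa_2\varepsilon^2$. In that case every step of the primal-dual active set strategy is well defined.

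## 6 Sharpness of the uniqueness condition

In (3.1), the constraint is checked at the node $n_i$, whereas the multiplier $\varphi_i$ acts, to first order, at its center of mass. We construct meshes with two rows of nodes whose centers of mass lie in the reverse order.

Let $\Omega=(0,1)\times(-1,1)$, $k=1/N$ with $N\ge4$, and $\Sigma:=(0,k)\times(-1,1)$. For $-2N-1\le m\le2N+2$ we define

$$t_0:=\frac k4,\qquad t_1:=-\frac k4,\qquad t_m:=\max\Big(-1,\min\Big(1,\frac{(2m-1)k}4\Big)\Big)\quad(m\ne0,1).$$

We set $n_m:=(0,t_m)$ for even $m$ and $n_m:=(k,t_m)$ for odd $m$. The triangles $n_{m-1}n_mn_{m+1}$ form a triangulation of $\Sigma$. Repeated reflection in the lines $x_1=ik$ extends it to a triangulation $\mathcal T_\ell$ of $\Omega$. These meshes are shape regular and quasi-uniform, with $h=3k/2$.

They are also Delaunay meshes. The angles opposite to vertical edges and to boundary edges are acute. The cotangents of the two angles opposite to an interior edge $[n_m,n_{m+1}]$ add up to

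$$\big((t_m-t_{m-1})+(t_{m+2}-t_{m+1})\big)/k\ge0 .$$

In the Neumann case we set $\chi:=1$, $\omega:=0$, and in the Dirichlet case $\chi(x_1):=\sin\pi x_1$, $\omega:=\pi$. Let $(\lambda_j,e_j)$ be the $L^2(-1,1)$-orthonormal eigenpairs of $-d^2/dt^2+c+\omega^2$ with the respective boundary conditions, and let

$$\Lambda:=\sum_j\frac{e_j'(0)^2}{1+\alpha\lambda_j^2}>0,\qquad\kappa_*:=\frac{\alpha\Lambda}{24}.$$

**Theorem 6.1** *For either boundary condition, there is $\theta\in(0,1)$, depending only on $\alpha$ and $c$, such that the following holds for the data*

$$y^d=u^d_\ell=0,\qquad\psi=\chi(x_1)(x_2^2-\theta),\qquad\psi_\ell=I_\ell\psi .$$

*For every $\kappa\in(0,\kappa_*)$ there is $N_0$ such that (3.1) has at least three solutions on the above mesh whenever $N\ge N_0$ and $0<\varepsilon^2\le\kappa k^3$. Two of them satisfy $\|u_\ell^1-u_\ell^2\|_{0,\Omega}\simeq h$.*

For instance, in the Neumann case with $\alpha=c=1$ we have $\Lambda\approx0.28$, so that the theorem covers $\varepsilon\le0.1\,k^{3/2}$ for large $N$.

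The proof consists of a reduction to the strip $\Sigma$ and three lemmas. Throughout, $k$ is small and $\varepsilon^2\le\kappa_*k^3$.

On $\Sigma$ we use the normalized inner product $\langle P,Q\rangle:=k^{-1}\int_\Sigma PQ\,dx$ and the correspondingly normalized norms $\|\cdot\|_0$ and $\|\cdot\|_1$. Every P1 function $Q$ on $\Sigma$ satisfies

$$\sum_m|Q_{m+1}-Q_m|^2\simeq\int_\Sigma|\nabla Q|^2dx=k\|\nabla Q\|_0^2,\qquad\text{and hence}\qquad\|Q\|_\infty\lesssim\|Q\|_1 .\tag{6.1}$$

Let $Y$ be the P1 space on $\Sigma$, with zero values at $x_2=\pm1$ in the Dirichlet case. We define $J:Y\to V_\ell$ by $(JP)(ik,t_m):=\chi(ik)P_m$ for $i\equiv m \pmod 2$. Then $\|JP\|_{0,\Omega}\simeq\|P\|_0$.

In the nodal matrices of $\langle\nabla\cdot,\nabla\cdot\rangle+c\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle$, we multiply the entries whose two indices have different parity by $\cos\omega k$. This defines symmetric forms $\tilde a(\cdot,\cdot)$ and $[\cdot,\cdot]$ on $Y$. Let $\tilde G:Y\to Y$ be given by $\tilde a(\tilde Gz,Q)=[z,Q]$, $Q\in Y$, and let $\tilde Z,\tilde B$ be formed from $\tilde G$ as in (3.3). The reflection symmetry of the mesh and the identity $\chi(x_1+k)+\chi(x_1-k)=2\chi(x_1)\cos\omega k$ imply

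$$G_\ell J=J\tilde G,\qquad B_\ell J=J\tilde B .\tag{6.2}$$

For $z\in L^2(\Sigma)$, let $\bar z$ be its average in $x_1$. We denote by $\mathsf Gz$ the solution $W=W(x_2)$ of $-W''+(c+\omega^2)W=\bar z$ with the respective boundary conditions.

**Lemma 6.2** *The forms $\tilde a$ and $[\cdot,\cdot]$ are uniformly coercive with respect to $\|\cdot\|_1$ and $\|\cdot\|_0$, respectively, and*

$$\|\tilde Gz-I_\ell\mathsf Gz\|_1+\|\tilde Gz-\mathsf Gz\|_1\lesssim k\|z\|_0,\qquad z\in Y.\tag{6.3}$$

*Proof* Let $P^\dagger$ have the nodal values $(-1)^mP_m$. The above modification turns a form $f(P,Q)$ into

$$\cos^2(\omega k/2)\,f(P,Q)+\sin^2(\omega k/2)\,f(P^\dagger,Q^\dagger).$$

This proves coercivity. Since $P^\dagger=I_\ell((1-2x_1/k)P)$, we have $\nabla P^\dagger=(-2P/k,0)+O(|\nabla P|)$ pointwise. Therefore

$$\tilde a(P,Q)=\langle\nabla P,\nabla Q\rangle+(c+\omega^2)\langle P,Q\rangle+O(k)\|P\|_1\|Q\|_1,$$

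$$[P,Q]=\langle P,Q\rangle+O(k^2)\|P\|_0\|Q\|_0 .\tag{6.4}$$

Further, $|\langle z-\bar z,Q\rangle|\le k\|z\|_0\|Q\|_1$ and $\|\mathsf Gz-I_\ell\mathsf Gz\|_1\lesssim k\|z\|_0$. Together these give $|\tilde a(\tilde Gz-I_\ell\mathsf Gz,Q)|\lesssim k\|z\|_0\|Q\|_1$ for $Q\in Y$, and (6.3) follows. □

The three triangles of $\Sigma$ at $n_0$ have the areas $3k^2/4$, $k^2/4$, $k^2/4$. Exact integration yields $\int_\Sigma\varphi_0\,dx=5k^2/12$ and $\int_\Sigma x_2\varphi_0\,dx=-k^3/12$. The strip mesh is invariant under the point reflection $n_m\mapsto n_{1-m}$. Hence the functions $\mu_j:=\frac{12}{5k}\varphi_j\in Y$, $j=0,1$, satisfy

$$\langle\mu_j,1\rangle=1,\qquad\langle\mu_0,x_2\rangle=-k/5,\qquad\langle\mu_1,x_2\rangle=k/5 .\tag{6.5}$$

Since $t_0>t_1$, this is the announced reversal of order. By the same symmetry, we may define

$$b:=(\tilde B\mu_0)_0=(\tilde B\mu_1)_1,\qquad b':=(\tilde B\mu_0)_1=(\tilde B\mu_1)_0 .$$

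**Lemma 6.3** *As $k\to0$, uniformly in $\varepsilon^2\le\kappa_*k^3$, there holds*

$$2(b-b')=\frac{24\,\varepsilon^2}{5\alpha k}-\frac{\Lambda k^2}5+o(k^2),\qquad\|(\varepsilon+\tilde G)(\mu_0-\mu_1)\|_0\simeq k .$$

*Proof* Define $D_1\in Y$ by $[D_1,Q]=Q_0-Q_1$, $Q\in Y$, and set $D_2:=\mu_0-\mu_1$. Then $[D_2,Q]=\langle D_2,Q\rangle+O(k^2)\|Q\|_\infty$. By (6.1) and (6.5),

$$|[D_i,Q]|\lesssim k^{1/2}\|Q\|_1,\qquad\text{and hence}\qquad[D_i,\tilde GD_i]\lesssim k .\tag{6.6}$$

Let $\xi:=\sum_j\lambda_j^{-1}e_j'(0)e_j\in L^2(-1,1)$, so that $(\mathsf Gz)'(0)=\langle\xi,z\rangle$. For $W=\mathsf Gz$ we have $W(t)=W(0)+tW'(0)+O(|t|^{3/2})\|z\|_0$. Combining this with (6.3), (6.5) and (6.6), we obtain for $z\in Y$

$$[\tilde GD_i,z]=[D_i,\tilde Gz]=\tau_ik\langle\xi,z\rangle+O(k^{3/2})\|z\|_0,\qquad\tau_1=\tfrac12,\quad\tau_2=-\tfrac25 .$$

The $L^2$-projection of $\xi$ onto $Y$ converges to $\xi$. In view of (6.4), it follows that

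$$\|k^{-1}\tilde GD_i-\tau_i\xi\|_0\to0 .\tag{6.7}$$

Since $\tilde G$ is nonnegative and $\varepsilon\|D_2\|_0\lesssim k$, this proves the second assertion. For the first, (3.3) gives

$$2(b-b')=[D_1,\tilde BD_2]=\frac{24\beta}{5k}+2\varepsilon[D_1,\tilde G(\alpha+\tilde G^2)^{-1}D_2]+(1-\beta)[\tilde GD_1,(\alpha+\tilde G^2)^{-1}\tilde GD_2].$$

By the Cauchy–Schwarz inequality and (6.6), the middle term is $O(\varepsilon k)=O(k^{5/2})$. By (6.3), the operators $(\alpha+\tilde G^2)^{-1}$ and $(\alpha+\mathsf G^2)^{-1}$ differ on $Y$ by $O(k)$ in the $L^2$ operator norm. Thus (6.7) shows that the last term equals

$$\tau_1\tau_2k^2\langle\xi,(\alpha+\mathsf G^2)^{-1}\xi\rangle+o(k^2)=-\Lambda k^2/5+o(k^2).\qquad\square$$

**Lemma 6.4** *There holds $b\simeq1$, and $|(\tilde B\mu_j)_m-b|\lesssim t_m^2$ for $j=0,1$ and all $m$.*

*Proof* By symmetry it suffices to treat $j=0$. We write $\tilde B\mu_0=\beta\mu_0+w$ with $w=\tilde Gz$ and $z=\tilde Z\mu_0$, and note that $\beta\|\mu_0\|_\infty\lesssim k^2$.

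From $|[\mu_0,Q]|\lesssim\|Q\|_\infty$ and (6.1) we get $\|\tilde G\mu_0\|_\infty\lesssim1$. Since also $\varepsilon\|\mu_0\|_\infty\lesssim1$, we have $\|z\|_0\lesssim1$. The identity $\alpha z=2\varepsilon\mu_0+(1-\beta)\tilde G\mu_0-\tilde G^2z$ then gives $\|z\|_\infty\lesssim1$. By (6.1) and (6.3),

$$\|w\|_\infty\lesssim1,\qquad|w_{m+1}-w_m|\lesssim k .\tag{6.8}$$

Consequently, $b=[\mu_0,w]+O(k)$, where $[\mu_0,w]\gtrsim\|\tilde G\mu_0\|_0^2$ by the spectral theorem. For $f:=1-x_2^2$, estimate (6.3) shows that $[\tilde G\mu_0,I_\ell f]=[\mu_0,\tilde GI_\ell f]\to(\mathsf Gf)(0)>0$. Hence $b\simeq1$.

For the second assertion we use the step functions $H_m:=\sum_{i>m}\varphi_i$, $-2N-1\le m\le 2N+1$, and the fluxes $\Phi_m(Q):=\int_\Sigma\nabla Q\cdot\nabla H_m\,dx$. Every P1 function on $\Sigma$ has the form $Q=\text{const}+\sum_m(Q_{m+1}-Q_m)H_m$. The matrix that maps the increments of $Q$ to its fluxes is therefore the Gram matrix of the $\nabla H_m$. It is tridiagonal, and by (6.1) its spectrum lies in a fixed compact subset of $(0,\infty)$. By [5], or by a Neumann series, the entries of its inverse are $O(\vartheta^{|m-m'|})$ with a fixed $\vartheta<1$.

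The nodal matrix of $k\tilde a$ differs entrywise by $O(k^2)$ from the stiffness matrix of the Laplacian on $\Sigma$. Since $w$ and $z$ are bounded, the equation $w=\tilde Gz$ implies

$$\Phi_{m-1}(w)-\Phi_m(w)=\int_\Sigma\nabla w\cdot\nabla\varphi_m\,dx=O(k^2),\qquad|m|\le N .$$

Moreover, $\Phi_m(x_2)=k$ for $|m|\le N$. For all $m$, the fluxes of $x_2$ and, by (6.8), those of $w$ are $O(k)$. With $s:=\Phi_0(w)/k=O(1)$, we conclude that $|\Phi_m(w-sx_2)|\lesssim k^2(1+|m|)$ for all $m$. The decay of the inverse matrix yields

$$|w_{m+1}-w_m-s(t_{m+1}-t_m)|\lesssim k^2(1+|m|).$$

By Lemma 6.3, $w_1-w_0=b'-b+O(k^2)=O(k^2)$. Choosing $m=0$, we find $s=O(k)$. Summation now gives $|w_m-w_0|\lesssim k^2(1+m^2)\simeq t_m^2$, which proves the assertion. □

*Proof of Theorem 6.1* We have $q_\ell=\psi_\ell$. Let $N$ be so large that $\theta':=\theta-k^2/16>0$ and, by Lemma 6.3, $b'>b$. We claim that $\sigma_\ell=JP$ solves (3.5) for each of the three nonnegative functions

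$$P^1:=\frac{\theta'}b\mu_0,\qquad P^2:=\frac{\theta'}b\mu_1,\qquad P^3:=\frac{\theta'}{b+b'}(\mu_0+\mu_1).$$

At Dirichlet nodes, $\sigma_\ell=0$ and $g_\ell=\psi\ge0$. At any other node $(ik,t_m)$ we have $\chi(ik)>0$, and (6.2) gives

$$g_\ell(ik,t_m)=\chi(ik)\gamma_m,\qquad\gamma_m:=t_m^2-k^2/16-\theta'+(\tilde BP)_m .$$

For $P^1$ we obtain $\gamma_0=0$ and $\gamma_1=\theta'(b'-b)/b>0$. For $P^2$ these two values are interchanged, and for $P^3$ both vanish. For $m\ne0,1$ we have $|t_m|\ge3k/4$, and Lemma 6.4 yields in all three cases

$$\gamma_m\ge\big(\tfrac89-C\theta\big)t_m^2$$

with $C$ depending only on $\alpha$ and $c$. Fixing $\theta<\min(1,8/(9C))$ proves the claim. Finally, (3.4), (6.2) and Lemma 6.3 give

$$\|u_\ell^1-u_\ell^2\|_{0,\Omega}\simeq\|(\varepsilon+\tilde G)(\mu_0-\mu_1)\|_0\simeq h .\qquad\square$$

## 7 Sharpness of the existence condition

**Theorem 7.1** *Consider the Dirichlet case on $\Omega=(0,1)^2$ with $y^d=u_\ell^d=0$ and $\psi_\ell=I_\ell\psi$. There are $\kappa_3>0$ and a shape regular, quasi-uniform sequence of meshes with $h\to0$ such that the following holds whenever $0<\varepsilon\le\kappa_3h^2$.*

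(i) *For $\psi=-\sin\pi x_1\sin\pi x_2$, system (3.1) has no solution.*

(ii) *For $\psi=1$, where the solution of (2.2) is zero, system (3.1) has both the zero solution and a solution with $\|u_\ell\|_{0,\Omega}\gtrsim h^{-1}$.*

The meshes are uniform except for one corner triangle, which is subdivided as in the following lemma.

**Lemma 7.2** *The triangle with vertices $A_1=(0,0)$, $A_2=(4,0)$, $A_3=(0,4)$ has a triangulation with two interior nodes $n_1,n_2$, which leaves the edge $A_2A_3$ undivided and has the following property. If $K,M\in\mathbb R^{2\times2}$ are the Laplace stiffness matrix and the mass matrix of $\varphi_1,\varphi_2$, then $R:=(K^{-1}M)^2$ satisfies $R_{11}<0$, $R_{12}<0$ and $R_{21}>0$.*

*Proof* For small $\delta,\tau>0$, let $A_4=(3/2,0)$, $n_1=(1,\delta)$, $n_2=(3,\tau)$. We use the triangles

$$A_1A_4n_1,\quad A_4n_2n_1,\quad A_4A_2n_2,\quad A_2A_3n_2,\quad A_3n_1n_2,\quad A_3A_1n_1 .$$

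As $\delta\to0$ with $\tau$ fixed, only the first triangle degenerates. Hence $K_{11}\to\infty$, whereas all other entries of $K$ and $M$ converge.

For $\delta=0$, the second and third triangles have the areas $\tau/4$ and $5\tau/4$. On both, $\varphi_2=x_2/\tau$, and on the second, $\varphi_1=3-2x_1+3x_2/\tau$. The fourth and fifth triangles have the areas $2+O(\tau)$ and $4+O(\tau)$. The limits therefore satisfy

$$K_{22}=\frac3{2\tau}+O(1),\quad K_{12}=\frac3{4\tau}+O(1),\quad M_{12}=\frac13+O(\tau),\quad M_{22}=1+O(\tau).$$

The matrix $L:=(\det K)K^{-1}M$ is given by

$$L=\begin{pmatrix}K_{22}M_{11}-K_{12}M_{12}&K_{22}M_{12}-K_{12}M_{22}\\K_{11}M_{12}-K_{12}M_{11}&K_{11}M_{22}-K_{12}M_{12}\end{pmatrix}.$$

The limit of $L_{12}$ is $-1/(4\tau)+O(1)$, and we fix $\tau$ such that it is negative. As $\delta\to0$, the entry $L_{11}$ stays bounded, while $L_{21},L_{22}\to+\infty$. For a sufficiently small fixed $\delta$, we thus have $L_{11}^2+L_{12}L_{21}<0$, $L_{12}\operatorname{tr}L<0$ and $L_{21}\operatorname{tr}L>0$. These are the entries $(1,1)$, $(1,2)$ and $(2,1)$ of $L^2$. □

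*Proof of Theorem 7.1* We divide $\Omega$ into squares of side $k=1/N$ and cut them along the diagonals of slope $-1$, so that $h=\sqrt2k$. The triangle at the origin is subdivided as in Lemma 7.2, scaled by $s:=k/4$.

All three vertices of this triangle lie on $\partial\Omega$. Hence $\varphi_1,\varphi_2$ do not overlap with any other basis function of $V_\ell$, and the nodal matrices of $G_\ell$ and $B_\ell$ on $V_\ell$ are block diagonal. The block of $G_\ell$ belonging to $n_1,n_2$ is $s^2(K+cs^2M)^{-1}M$. The corresponding block $\mathbf B$ of $B_\ell$ therefore satisfies

$$\alpha s^{-4}\mathbf B\to R\qquad\text{as }h\to0\text{ and }\varepsilon/h^2\to0 .$$

For small $h$ and $\kappa_3$, it follows that $\mathbf B_{11},\mathbf B_{12}<0<\mathbf B_{21}$ and $|\mathbf B_{11}|\simeq h^4$.

(i) Suppose that $\sigma_\ell$ solves (3.5). At boundary nodes $g_\ell=\beta\sigma_\ell$, so that $\sigma_\ell\in V_\ell$ by complementarity. Then

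$$g_\ell(n_1)=\psi(n_1)+\mathbf B_{11}\sigma_\ell(n_1)+\mathbf B_{12}\sigma_\ell(n_2)<0,$$

which contradicts (3.1c).

(ii) Clearly, $\sigma_\ell=0$ is a solution. For $\sigma_\ell=\varphi_1/|\mathbf B_{11}|$ we have $g_\ell(n_1)=0$, $g_\ell(n_2)>1$, and $g_\ell=1$ at all other nodes. This is a second solution, and (3.4), (3.6) give

$$\|u_\ell\|_{0,\Omega}\gtrsim\|G_\ell\sigma_\ell\|_{0,\Omega}\simeq h^{-1}.\qquad\square$$

*Remark 7.3* Both defects disappear if $\sigma_\ell(n_i)$ in (3.1c) is replaced by the moment $(\sigma_\ell,\varphi_i)$. Then (3.1) becomes the Kuhn–Tucker system of the strictly convex discretization of (2.2) with nodal constraints. That problem is feasible because $\varepsilon+G_\ell$ is invertible on $S_\ell$, and the modified system has exactly one solution on every mesh.

## References

1. Brenner, S.C.: Finite element methods for elliptic distributed optimal control problems with pointwise state constraints. arXiv:2008.08141 (2020)
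2. Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods, 3rd edn. Springer, New York (2008)
3. Cherednichenko, S., Rösch, A.: Error estimates for the discretization of elliptic control problems with pointwise control and state constraints. Comput. Optim. Appl. **44**, 27–55 (2009)
4. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Demko, S., Moss, W.F., Smith, P.W.: Decay rates for inverses of band matrices. Math. Comput. **43**, 491–499 (1984)
6. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
7. Hansbo, P., Larson, M.G.: Structure-preserving augmented Lagrangian finite element methods for cavitation in Reynolds and Stokes flows. arXiv:2609.15223 (2026)
8. Hinze, M., Meyer, C.: Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. Comput. Optim. Appl. **46**, 487–510 (2010)
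9. Hoppe, R.H.W., Kieweg, M.: Adaptive finite element methods for mixed control-state constrained optimal control problems for elliptic boundary value problems. Comput. Optim. Appl. **46**, 511–533 (2010)
10. Meyer, C., Prüfert, U., Tröltzsch, F.: On two numerical methods for state-constrained elliptic control problems. Optim. Methods Softw. **22**, 871–899 (2007)
11. Meyer, C., Rösch, A., Tröltzsch, F.: Optimal control of PDEs with regularized pointwise state constraints. Comput. Optim. Appl. **33**, 209–228 (2006)
12. Rösch, A., Wachsmuth, D.: A-posteriori error estimates for optimal control problems with state and control constraints. Numer. Math. **120**, 733–762 (2012)
13. Scott, L.R., Zhang, S.: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comput. **54**, 483–493 (1990)
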